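# THE DIRECT EXTENSION OF ADMM CAN DIVERGE FOR NOISE-CONSTRAINED ROBUST PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the splitting of a matrix into a low-rank part, a sparse part and noise of Frobenius norm at most $\delta$. The direct three-block extension of ADMM was proposed for this model under the name ASALM, and its convergence was left open. We show that it can fail. Let $n$ be large, let the sparsity weight be $1/\sqrt n$, and let the penalty $\beta$ be such that $\beta\delta$ exceeds an absolute constant. Then ASALM, started at zero, diverges on a nonempty open set of fully observed $n\times n$ data. Reordering the blocks, adding fixed proximal terms and taking a fixed dual step in $(0,1]$ do not help. For each such choice, with the noise block started at the projection of the data, there is a problem on which neither the iterates nor their averages converge to the unique solution. Conversely, ASALM started at zero converges, also with missing entries, whenever $4\beta\delta$ is less than the Frobenius norm of the optimal multiplier. This condition is sharp up to a constant factor.

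**Key words:** *convex programming, multi-block ADMM, splitting methods, robust principal component analysis, divergence*

**Mathematics Subject Classification:** *90C25, 65K05, 90C06*

## 1 Introduction

We are concerned with splitting methods for convex programs of the form

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^m\mathcal A_ix_i=b\Big\},\tag{1.1}$$

where the $\theta_i$ are closed proper convex functions and the $\mathcal A_i$ are linear maps. A prominent case with $m=3$ is robust principal component analysis [3] with noisy and incomplete data [14, 17]:

$$\min\big\{\|A\|_*+\tau\|E\|_1\ \big|\ A+E+Z=M,\ \ Z\in\mathbf B\big\},\qquad \mathbf B=\{Z:\|P_\Omega Z\|_F\le\delta\}.\tag{1.2}$$

Here $\tau,\delta>0$, and $P_\Omega$ keeps the observed entries and sets the others to zero.

Tao and Yuan [14] applied the alternating direction method of multipliers (ADMM) to the three blocks of (1.2) in turn. Write $\mathcal S_t$ and $\mathcal D_t$ for soft thresholding of the entries and of the singular values. Their method, called ASALM, is

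$$\begin{cases}Z^{k+1}=P_{\mathbf B}(M-A^k-E^k+\Lambda^k/\beta),\\ E^{k+1}=\mathcal S_{\tau/\beta}(M-A^k-Z^{k+1}+\Lambda^k/\beta),\\ A^{k+1}=\mathcal D_{1/\beta}(M-E^{k+1}-Z^{k+1}+\Lambda^k/\beta),\\ \Lambda^{k+1}=\Lambda^k-\beta(A^{k+1}+E^{k+1}+Z^{k+1}-M).\end{cases}\tag{1.3}$$

It performs very well in experiments, but its convergence was left open. Several substitutes were therefore developed. Some add a correction step [7], and some merge two blocks [1]. Since a correction step can destroy the low rank of $A^k$, others update blocks simultaneously, either in part [8, 14] or completely, as in Tao [13]; see also [5].

For the general problem (1.1), Chen, He, Ye and Yuan [4] showed that the direct extension of ADMM may diverge on a linear system. Linear examples in [4, 16] indicate that dual steps and proximal terms of fixed size are no cure. Recently, Xu and Wang [15] gave a counterexample in which the third coefficient matrix is the identity. These examples rely on a free choice of the coefficient matrices or of the objective, and (1.2) offers neither.

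The positive results do not cover (1.2) either. They require a strongly convex block [2, 11], or an error bound and a problem-dependent dual step [10]. The closest one is due to Lin, Ma and Zhang [12]. If all entries are observed, the constraint on $Z$ is replaced by a squared Frobenius penalty, and $Z$ is updated last, then the direct extension converges for every $\beta$. This suggests the following question, which to our knowledge is unresolved. Does sequential splitting, without correction, always converge on the model (1.2) itself?

We treat a whole family of methods at once. Divide the blocks of (1.1) into consecutive *stages*, and write $j\prec i$ if block $j$ belongs to an earlier stage than block $i$. Given $r_i\ge1$ and $\gamma>0$, consider

$$\begin{cases}x_i^{k+1}=\arg\min\limits_{x_i}\Big\{\theta_i(x_i)-\langle\lambda^k,\mathcal A_ix_i\rangle+\frac\beta2\big\|\mathcal A_ix_i+\sum\limits_{j\prec i}\mathcal A_jx_j^{k+1}+\sum\limits_{j\ne i,\,j\not\prec i}\mathcal A_jx_j^k-b\big\|^2\\ \hspace{7em}+\frac{(r_i-1)\beta}2\|\mathcal A_i(x_i-x_i^k)\|^2\Big\},\\ \lambda^{k+1}=\lambda^k-\gamma\beta\big(\sum_i\mathcal A_ix_i^{k+1}-b\big).\end{cases}\tag{1.4}$$

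With one stage and $\gamma=1$, this is Algorithm 1a of [13] with penalty matrix $\beta I$. With the three stages $Z,E,A$ and $r_i=\gamma=1$, it is ASALM.

Our first result answers the question in the negative. Fix any $r_i\ge1$ and $\gamma\in(0,1]$. If $n$ and $\beta\delta$ are large enough and $\tau=1/\sqrt n$, there is an $n\times n$ instance of (1.2) on which all six sequential orders fail, starting from $A=E=\Lambda=0$ and $Z=P_{\mathbf B}(M)$ (Theorem 4.4). For ASALM, the failure persists under small perturbations of the data and of the starting point (Theorem 4.6). It follows that (1.4) can be made convergent by problem-independent parameters in this range exactly when it has at most two stages (Corollary 4.7). In this sense the simultaneous updates of [8, 13, 14] are necessary.

Our second result is that ASALM does converge when $4\beta\delta<\|\Lambda^*\|_F$, provided $E^0$ vanishes on the missing entries (Theorem 5.1). Here $\Lambda^*$ is the optimal multiplier, and $\|\Lambda^*\|_F\ge1$ whenever the optimal low-rank part is nonzero.

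The reason for the failure is as follows. When $\beta\delta$ is large, $Z$ moves almost freely along the boundary of $\mathbf B$. The remaining variables then follow an oscillator whose mass matrix is nonsymmetric, because the updates are sequential. The $\ell_1$ term acts as friction, and with this mass matrix friction can add energy.

Section 2 collects preliminaries. Section 3 presents the oscillator and the data, and Section 4 proves divergence. Section 5 proves the convergence result, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Optimality Conditions

From now on, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\|\cdot\|_\infty$ is the largest absolute entry. A KKT point of (1.2) satisfies

$$A^*+E^*+Z^*=M,\qquad\Lambda^*\in\partial\|A^*\|_*\cap\tau\,\partial\|E^*\|_1\cap N_{\mathbf B}(Z^*).\tag{2.1}$$

Such a point exists because $\delta>0$. Every optimal multiplier satisfies (2.1) with every solution.

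**Lemma 2.1.** *If $\|P_\Omega M\|>\delta$, then $\Lambda^*$ is unique, $\|P_\Omega Z^*\|=\delta$, and $\Lambda^*$ is a positive multiple of $P_\Omega Z^*$. Moreover, $\|\Lambda^*\|\ge\min\{1,\tau\}$ and $\|\Lambda^*\|^2\ge\operatorname{rank}A^*$.*

*Proof.* Since $(A^*,E^*)\ne(0,0)$, (2.1) gives $\max\{\|\Lambda^*\|_2,\|\Lambda^*\|_\infty/\tau\}=1$. The normal cone condition fixes the direction of $\Lambda^*$, and this equation fixes its length. Finally, $\Lambda^*$ has at least $\operatorname{rank}A^*$ singular values equal to one. □

### 2.2 Notation and Two Lemmas

Put $(X_1,X_2,X_3)=(A,E,Z)$. Multiplying $M$, $\delta$ and the $X_i$ by $\beta$ reduces (1.4) to the case $\beta=1$, which we assume in all proofs. With

$$R^k=\sum_iX_i^k-M,\qquad D_i^k=X_i^{k+1}-X_i^k,$$

the scheme becomes

$$X_i^{k+1}=\operatorname{prox}_{\theta_i/r_i}\Big(X_i^k+\frac1{r_i}\Big(\Lambda^k-R^k-\sum_{j\prec i}D_j^k\Big)\Big),\qquad\Lambda^{k+1}=\Lambda^k-\gamma R^{k+1}.\tag{2.2}$$

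We often drop $k$, write a superscript $+$ for the next iterate, and write $\Delta$ for an increment. Until the end of Section 4, the parameters are assumed to satisfy

$$r_1,r_2,r_3\ge1,\qquad\text{and either}\quad0<\gamma\le1,\quad\text{or}\quad r_3=1\text{ and }0<\gamma<2.\tag{2.3}$$

Let $L_{ii}=r_i$, let $L_{ij}=1$ if $j\prec i$, and let $L_{ij}=0$ otherwise. Define

$$K_{ij}=L_{ij}-L_{3j}-L_{i3}+L_{33},\qquad i,j\in\{1,2\}.$$

**Lemma 2.2.** *For each of the six sequential orders, $K_{ii}=r_i+r_3-1$ and $\{K_{12},K_{21}\}=\{r_3-1,r_3\}$.*

*Proof.* We have $L_{ij}+L_{ji}=1$ for $i\ne j$. This gives $K_{ii}$ and $K_{12}+K_{21}=2r_3-1$. Next,

$$K_{12}-K_{21}=(L_{12}-L_{21})+(L_{23}-L_{32})+(L_{31}-L_{13}).$$

This is a sum of three signs. They are not all equal, since an order has no cycle, so the sum is $\pm1$. □

With at most two stages, the same sum is zero and $K$ is symmetric.

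The next lemma concerns a scalar two-block iteration with one nonnegative variable and one free variable. Let $q\ge1$ and $o\in\{0,1\}$, where $o=1$ means that the free variable is updated first. On $\mathbb R_+\times\mathbb R^2$ define $\mathcal T(x,R,W)=(x+D,\,R^+,\,W-\gamma R^+)$, where

$$D=\max\Big\{-x,\frac{W-R-oD'}q\Big\},\qquad D'=\frac{W-R-(1-o)D}{r_3},\qquad R^+=R+D+D'.$$

**Lemma 2.3.** *Under (2.3), there are $\vartheta<1$ and a Lipschitz function $V(x,R,W)$ such that $V\circ\mathcal T\le\vartheta V$. The function $V$ is bounded above and below by positive multiples of $|R|+|W|$.*

*Proof.* If $r_3=1$, then $R^+=W$ and $W^+=(1-\gamma)W$ for both values of $o$. Take $V=|W|+c_0|R|$ with $c_0>0$ and $|1-\gamma|+c_0<1$.

Now let $r_3>1$, so that $\gamma\le1$. The free variable is $z=R-x$. Fix $x^*\ge0$, and denote $x-x^*$ and $z+x^*$ by $y_1,y_2$ in the order in which they are updated. Let $\Delta_1,\Delta_2$ be their increments and $q_1,q_2$ their parameters. Then $y_1+y_2=R$, and the definition of $\mathcal T$ gives

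$$(W-R-q_1\Delta_1)\,y_1^+\ge0,\qquad(W-R-\Delta_1-q_2\Delta_2)\,y_2^+\ge0.$$

Add these inequalities, and put $\mathcal E=W^2/\gamma+(q_1-1)y_1^2+q_2y_2^2$. We obtain

$$\mathcal E-\mathcal E^+\ge(1-\gamma)(R^+)^2+(R^+-\Delta_2)^2+(q_1-1)\Delta_1^2+(q_2-1)\Delta_2^2.$$

If the free variable comes last, the right side controls $\Delta_2$, $R^+$ and $W=R^++(r_3-1)\Delta_2$. If it comes first, the right side controls $\Delta_1$, $R=R^+-\Delta_2-\Delta_1$ and $W=R+r_3\Delta_1$. It then also controls $R^+$, because $|D|+|D'|=O(|R|+|W|)$. In both cases there is $c_0>0$ with

$$\mathcal E-\mathcal E^+\ge2c_0\big((R^+)^2+(W^+)^2\big).$$

The form $\mathcal E+c_0R^2$ is positive definite in $(y_1,y_2,W)$. Hence $V=\min_{x^*\ge0}(\mathcal E+c_0R^2)^{1/2}$ is the distance, in a fixed norm, to the ray $\{x\ge0,\ R=W=0\}$. It is Lipschitz and comparable to $|R|+|W|$. It also satisfies $V^2-(V^+)^2\ge c_0((R^+)^2+(W^+)^2)$, which gives the contraction. □

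## 3 Construction of the Counterexample

Fix a sequential order. For a small number $c>0$, put

$$\mu=r_1+r_3-1,\quad\omega=\sqrt{\gamma\mu},\quad\ell=0.99,\quad\rho_0=\frac{c(2r_3-1)}{2\mu},\quad\kappa=\frac{\ell c\omega}{2\mu}.\tag{3.1}$$

These numbers do not depend on the order.

### 3.1 The Limiting Oscillator

We shall see that the sizes $\eta$ of $A$ and $\xi$ of $E$, together with one component $\lambda$ of the multiplier, approximately follow the system

$$\begin{cases}K_{11}\dot\eta+cK_{12}\dot\xi=\lambda+\nu_1,\\ cK_{21}\dot\eta+K_{22}\dot\xi=\rho_0\lambda-\kappa+\nu_2,\\ \dot\lambda=\gamma(1-\eta-\rho_0\xi),\\ \eta,\xi,\nu_1,\nu_2\ge0,\qquad\nu_1\eta=\nu_2\xi=0.\end{cases}\tag{3.2}$$

A solution is a Lipschitz curve $(\eta,\xi,\lambda)$ that satisfies (3.2) almost everywhere for some bounded measurable $\nu_1,\nu_2$. The equilibrium is $(1,0,0)$.

**Lemma 3.1.** *For every sufficiently small $c>0$, there are $d,T,\chi>0$ and $\varepsilon\in(0,\frac12)$ with the following property. Every solution starting within $\varepsilon$ of $\mathbf p=(0,0,-d)$ satisfies $\eta\le3$, $\xi\le1$ and $|\lambda|\le2\omega$ as long as it is defined. If it is defined on $[0,T]$, there is $t^*\in(d/\gamma,T)$ such that:*

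1) *$\eta>3/2$ somewhere in $(0,t^*)$, and $\int_0^{t^*}\xi\,dt>\chi$;*

2) *on $[t^*-d/\gamma,t^*]$ we have $\eta=\xi=0$, and $\lambda$ increases from $-2d$ to $-d$.*

*Proof.* Put

$$\sigma=K_{12}-K_{21}=\pm1,\qquad J=K_{22}-\frac{c^2K_{12}K_{21}}\mu,\qquad g=\frac{c^2}{4\mu J}.$$

For small $c$ we have $J>0$ and $g=O(c^2)$. Use $t\sqrt{\gamma/\mu}$ as the new time, and set

$$x=\lambda/\omega,\qquad y=\eta+\rho_0\xi-1,\qquad\zeta=c\xi/(2\mu).$$

Eliminate $\dot\eta$ and rescale $\nu_1,\nu_2$ by positive factors. Then (3.2) becomes

$$\dot x=-y,\qquad\dot y=x+\nu_1-\sigma\dot\zeta,\qquad\dot\zeta=g(\sigma x-\ell)+\nu_2-g'\nu_1,\tag{3.3}$$

with $\eta=1+y-(2r_3-1)\zeta$. Here $g'\ge0$, because $K_{21}\ge0$. We use two consequences.

(a) While $|x|\le3/4$, $\zeta$ decreases at rate at least $0.24g$ until it vanishes, and then it stays zero.

(b) While $\zeta\equiv0$, we have $\dot\eta=x+\nu_1$ and $\dot x=1-\eta$. The Euclidean distance between two solutions of this system is nonincreasing, so the initial point determines the solution.

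*Step 1: one revolution.* Start from $\eta=\zeta=x=0$ at time $0$. By (a) and (b), $x=\sin t$ and $\eta=1-\cos t$ on $[0,\pi/4]$. As long as $\eta$ remains positive, we have $\nu_1=0$, and hence

$$\zeta(t)=g\max_{0\le t'\le t}\int_{t'}^t(\sigma x-\ell),\qquad|\dot\zeta|\le g(|x|+\ell).\tag{3.4}$$

Let $t_1=11\pi/6$. Gronwall's inequality gives, for $t\le t_1$,

$$x=\sin t+O(g),\qquad y=-\cos t+O(g),\qquad\eta=1-\cos t+O(g).$$

For small $g$, therefore, $\eta$ is indeed positive on $(0,t_1]$, and $\eta(\pi)>3/2$.

By (3.4), $\zeta\le g(0.01\pi+O(g))$. On $[7\pi/4,t_1]$ we have $|x|\le3/4$, and by (a) this interval is long enough for a decrease of $0.02\pi g$. Thus $\zeta(t_1)=0$. Since $\sigma\sin t>\ell$ on a subinterval of $(0,t_1)$, (3.4) also shows that $\int_0^{t_1}\zeta$ lies between two positive multiples of $g$.

*Step 2: the gain of energy.* On $(0,t_1)$, (3.3) and $\nu_2\zeta=0$ give

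$$\frac d{dt}\Big[x^2+(y+\sigma\zeta)^2-\frac{\zeta^2}g\Big]=-2xy+2(y+\sigma\zeta)x-2\zeta(\sigma x-\ell)=2\ell\zeta.\tag{3.5}$$

Hence $x^2+y^2=1+G^2$ at time $t_1$, where

$$G^2=2\ell\int_0^{t_1}\zeta\in[c_1g,c_2g]$$

for constants $c_1,c_2>0$.

At that time $(x,y)$ is close to $(-1/2,-\sqrt3/2)$. By (a) and (b), it then moves on the circle of radius $\sqrt{1+G^2}$ until it reaches $(-G,-1)$, where $\eta=0$. After that, $\eta=\zeta=0$ and $\dot x=1$ until $x=0$.

Put $d_0=\frac12\sqrt{c_1g}$ and $d=\omega d_0$. During this last phase, $x$ runs through $[-2d_0,-d_0]$.

*Step 3: starting near $\mathbf p$.* While $-2d_0\le x\le-d_0/2$, (a) shows that $\zeta$ is nonincreasing and vanishes within time $O(\varepsilon)$. Wherever $\eta>0$,

$$\dot\eta=x-(\sigma+2r_3-1)\dot\zeta.$$

So $\eta$ remains $O(\varepsilon)$, and it too vanishes within time $O(\varepsilon)$. Meanwhile $x$ changes by $O(\varepsilon)$. For small $\varepsilon$, the solution therefore reaches $\eta=\zeta=0$ with $x<0$, and it stays there until $x=0$. Steps 1 and 2 now apply, and they can be repeated. They give all the assertions, since $\xi=2\mu\zeta/c=O(c)$ during a revolution. □

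### 3.2 The Data

Take $c=h^{-1/2}$, where the integer $h\ge4$ is large enough for Lemma 3.1 and for Lemma 4.1 below, in all six orders. These requirements involve only $r_1,r_2,r_3,\gamma$. Put $\tau_0=c\rho_0\in(0,c^2)$, and choose an integer $j_0\ge1$ with

$$\tfrac43c^2\cos^{j_0}\big(\pi/(2h)\big)\le\tau_0/2.$$

For $j=1,\dots,h$, let $B_j$ be the $j_0$-th Kronecker power of the plane rotation by the angle $\pi j/(2h)$. It is orthogonal of order $p=2^{j_0}$. Put $N=hp$ and

$$P=\tfrac1h[B_1,\dots,B_h]^\top[B_1,\dots,B_h]\in\mathbb R^{N\times N}.$$

Then $P$ is an orthogonal projector of rank $p$. Its diagonal entries equal $c^2$, and its other entries have modulus at most $c^2\cos^{j_0}(\pi/(2h))$.

Let $s>0$ be small, and let $\hat\tau$ be close to $\tau_0$. Put $N'=\lceil4p/(s\tau_0)^2\rceil$ and

$$Y=\operatorname{diag}\big(P+w(I-P),\ vI_{N'}\big),$$

where $w$ and $v>0$ are determined by

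$$c^2+w(1-c^2)=\hat\tau-s\kappa/\sqrt N,\qquad\|Y\|=\sqrt p/s.$$

Then $|w|\le1/3$ and $v\le\tau_0/2$. The first $N$ diagonal entries of $Y$ equal $\hat\tau-s\kappa/\sqrt N$. All other entries have modulus at most $\tau_0/2$.

Define the unit matrices

$$a=\operatorname{diag}(P,0)/\sqrt p,\qquad e=\operatorname{diag}(I_N,0)/\sqrt N,\qquad u=Y/\|Y\|.$$

They span a three-dimensional space $\mathbb V$, and

$$\langle a,e\rangle=c,\qquad\langle a,u\rangle=s,\qquad\langle e,u\rangle=\rho s,\qquad\rho=\frac{\hat\tau-s\kappa/\sqrt N}c.$$

Thus $\rho\to\rho_0$ as $s\to0$ and $\hat\tau\to\tau_0$.

Our instance of (1.2) is fully observed, has weight $\hat\tau$, and has the data

$$M=a+\delta u.\tag{3.6}$$

We measure the curvature of the ball by

$$\alpha=\frac{\|Y\|}{s\delta},\qquad\text{so that}\quad\frac1\delta\le s^2\alpha.$$

**Lemma 3.2.** *The unique KKT point of this instance is $(A^*,E^*,Z^*,\Lambda^*)=(a,0,\delta u,Y)$. It is strictly complementary: $Y$ lies in the relative interior of each of the three sets in (2.1).*

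*Proof.* The matrix $Y$ is the identity on the range of $a$, and has spectral norm less than one on its orthogonal complement. Also $\|Y\|_\infty<\hat\tau$, and $Y$ is a positive multiple of $\delta u$. This proves (2.1) and strict complementarity. Any solution satisfies (2.1) with $Y$, which forces $E^*=0$ and $Z^*=\delta u$. Lemma 2.1 gives uniqueness of the multiplier. □

## 4 Divergence Analysis

Let $\Pi$ be the orthogonal projector onto $u^\perp$. Choose an orthonormal basis $f_1,f_2$ of $\mathbb V\cap u^\perp$ with $f_1=\Pi a/\|\Pi a\|$ and $\langle f_2,e\rangle>0$. For $s\le c$,

$$\|a-f_1\|=O(s),\qquad\|e-f_2\|=O(c).\tag{4.1}$$

Consider a state with $A=\eta a$, $E=\xi e$, $\eta,\xi\ge0$ and $Z,\Lambda\in\mathbb V$. Put

$$W=\Lambda-Y,\qquad\lambda=\langle u,W\rangle,\qquad F=\|\Pi R\|+\|\Pi W\|,$$

$$V=V_1\big(\eta,\langle f_1,R\rangle,\langle f_1,W\rangle\big)+V_2\big(\xi,\langle f_2,R\rangle,\langle f_2,W\rangle\big).$$

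Here $V_i$ is the function of Lemma 2.3 with $q=r_i$ and $o=L_{i3}$, so $V$ is comparable to $F$. We call the state *regular* if, for a constant $C_1$ chosen below,

$$\|Z\|=\delta,\qquad\langle u,Z\rangle>0,\qquad V\le C_1s,\tag{4.2}$$

$$\eta\le4,\qquad\xi\le2,\qquad|\lambda|\le3\omega.\tag{4.3}$$

**Lemma 4.1.** *Let $c$ be small enough and $C_1$ large enough, depending only on $r_1,r_2,r_3,\gamma$. Suppose that $s$, $\alpha$ and $|\hat\tau-\tau_0|$ are small enough. Then the successor of a regular state has the form above and satisfies (4.2). Moreover, $R,R^+,\Delta\eta,\Delta\xi$ are $O(s)$, and*

$$\begin{aligned}K_{11}\Delta\eta+cK_{12}\Delta\xi&=s(\lambda+\nu_1)+(r_3-L_{13})\langle a,\Delta R\rangle+O(s^2+s\alpha),\\ cK_{21}\Delta\eta+K_{22}\Delta\xi&=s(\rho\lambda-\kappa+\nu_2)+(r_3-L_{23})\langle e,\Delta R\rangle+O(s^2+s\alpha),\\ \Delta\lambda&=\gamma s(1-\eta^+-\rho\xi^+)+O(s^2\alpha).\end{aligned}\tag{4.4}$$

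*Here $\nu_1,\nu_2\ge0$ are uniformly bounded, and $\nu_1\eta^+=\nu_2\xi^+=0$.*

*Proof.* In Steps 1 and 2, the implied constants depend only on $r_1,r_2,r_3,\gamma$, and not on $c$ or $C_1$. We take $s$ so small that $s\le c$ and $F\le1$.

*Step 1: the three subproblems.* Put $z=Z-\delta u$, so that $R=(\eta-1)a+\xi e+z$. Then $\Pi z=O(1)$, and (4.2) gives $\langle u,z\rangle=O(1/\delta)$. Hence

$$\langle u,R\rangle=s(\eta+\rho\xi-1)+O(s^2\alpha).\tag{4.5}$$

Let $U_i=W-R-\sum_{j\prec i}D_j$. We show, block by block in the order of updating, that

$$U_i=\lambda u+O(s+F),\qquad D_i=O(s+F),\qquad U_i,D_i\in\mathbb V.$$

The claim for $U_i$ follows from (4.5) and the claims for the earlier blocks. Since $\|u\|_2\le s$, it implies $\|U_i\|_\infty\le\|U_i\|_2=O(s+F)$.

For the first block, $r_1A^+=\mathcal D_1(r_1\eta a+Y+U_1)$. On the range of $a$, the argument has the positive eigenvalue $1+(r_1\eta+\langle a,U_1\rangle)/\sqrt p$. Its other eigenvalues lie in $(-1,1)$ when $s$ is small.

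For the second block, $r_2E^+=\mathcal S_{\hat\tau}(r_2\xi e+Y+U_2)$. The first $N$ diagonal entries of the argument equal

$$\hat\tau+(r_2\xi+\langle e,U_2\rangle-s\kappa)/\sqrt N>0.$$

Its other entries lie in $(-\hat\tau,\hat\tau)$ when $s$ is small. Therefore $A^+=\eta^+a$ and $E^+=\xi^+e$, where

$$\eta^+=\Big(\eta+\frac{\langle a,U_1\rangle}{r_1}\Big)_+,\qquad\xi^+=\Big(\xi+\frac{\langle e,U_2\rangle-s\kappa}{r_2}\Big)_+.\tag{4.6}$$

Both increments are $O(s+F)$.

For the third block, the matrix $Z+(Y+U_3)/r_3$ has component $\delta+\|Y\|/r_3+O(1)$ along $u$, and its orthogonal component is $O(1)$. For small $s$, its norm lies in $(\delta,\delta+2\|Y\|]$. The projection onto $\mathbf B$ multiplies it by $1-O(s\alpha)$. Thus $\|Z^+\|=\delta$, $\langle u,Z^+\rangle>0$, and

$$r_3\Pi D_3=\Pi U_3+O(s\alpha),\qquad\langle u,D_3\rangle=O(s^2\alpha).\tag{4.7}$$

*Step 2: the bound on $V$.* Take components along $f_1$ and $f_2$ in (4.7), in $\Delta R=\sum_iD_i$ and in $W^+=W-\gamma R^+$. By (4.1), the cross terms $\langle f_1,D_2\rangle$ and $\langle f_2,D_1\rangle$ are $O(s+cF)$. So are the errors made by replacing $a,e$ with $f_1,f_2$ in (4.6).

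Hence each triple in the definition of $V$ follows its map $\mathcal T$ up to an error $O(s+cF)$. Lemma 2.3 gives

$$V^+\le\vartheta V+C(s+cV).$$

Choose $c$ with $Cc\le(1-\vartheta)/2$, and take $C_1\ge2C/(1-\vartheta)$. Then $V^+\le C_1s$. We also take $C_1$ so large that $F\le2s$ implies $V\le C_1s$.

*Step 3: the equations.* We now have $F=O(s)$. Put $H_i=U_i-r_iD_i$. By (4.6) and (4.7),

$$\langle a,H_1\rangle=-s\nu_1,\qquad\langle e,H_2\rangle=s(\kappa-\nu_2),\qquad H_3=(\lambda+O(s))u+O(s\alpha),\tag{4.8}$$

with $\nu_1,\nu_2$ as stated. Substituting $D_3=\Delta R-D_1-D_2$ gives

$$H_i-H_3=-K_{i1}D_1-K_{i2}D_2+(r_3-L_{i3})\Delta R,\qquad i=1,2.$$

Inner products with $a$ and $e$, respectively, yield the first two equations in (4.4). The third follows from (4.5) at the new state. □

Let $\mathcal N$ be the set of regular states for which $(\eta,\xi,\lambda)$ is within $\varepsilon$ of $\mathbf p$. Call an iteration *subthreshold* if all singular values in the $A$-step, and the moduli of all entries in the $E$-step, are strictly below their thresholds. Such an iteration returns $A^+=E^+=0$, and the property is preserved under small perturbations.

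**Lemma 4.2.** *Let $s$, $\alpha$ and $|\hat\tau-\tau_0|$ be small enough. Then every orbit starting in $\mathcal N$ returns to $\mathcal N$, at distance less than $\varepsilon/2$ from $\mathbf p$, after some number $k^*\le T/s$ of iterations with*

$$\max_{k\le k^*}\eta^k>\frac32,\qquad s\sum_{k=1}^{k^*}\xi^k>\chi.\tag{4.9}$$

*For ASALM, the last two of these iterations are subthreshold.*

*Proof.* Suppose not. Take a sequence of counterexamples with $s,\alpha\to0$ and $\hat\tau\to\tau_0$. Run each orbit until $ks\ge T$ or until (4.3) first fails. At the times $t=ks$, interpolate $\eta,\xi,\lambda,R$ linearly and $\nu_1,\nu_2$ by step functions.

By Lemma 4.1, the linear interpolants are uniformly Lipschitz. Along a subsequence, the stopping times converge, $(\eta,\xi,\lambda)$ converges uniformly, and $(\nu_1,\nu_2)$ converges weakly-* in $L^\infty$.

Divide (4.4) by $s$. The quotient $\Delta R/s$ is bounded, and it is the derivative of a function that is uniformly $O(s)$. It therefore tends weakly to zero. The complementarity conditions pass to the limit, because one factor converges uniformly. So the limit solves (3.2).

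By Lemma 3.1, the limit satisfies (4.3) strictly. Hence the orbits eventually run up to time $T$, and $k^*=\lfloor t^*/s\rfloor$ gives the return and (4.9).

For ASALM we have $U_2=H_3$ and $U_1=H_3-D_2$. On the interval in Lemma 3.1 2), we have $\eta,\xi=o(1)$ and $\lambda\le-d+o(1)$. By (4.6) and (4.8),

$$\xi^+=\big(\xi+s(\rho\lambda-\kappa+o(1))\big)_+,\qquad\eta^+=\big(\eta+s(\lambda+o(1))-c\Delta\xi\big)_+.$$

Thus $\xi$ vanishes after $o(1/s)$ iterations and stays zero, and then $\eta$ does the same. In the remaining iterations of the interval, both arguments of $(\cdot)_+$ are negative, so these iterations are subthreshold. This contradicts the choice of the sequence. □

**Lemma 4.3.** *Let $s$, $\alpha$ and $|\hat\tau-\tau_0|$ be small enough. The orbit starting from*

$$A^0=E^0=\Lambda^0=0,\qquad Z^0=P_{\mathbf B}(M)\tag{4.10}$$

*reaches $\mathcal N$ through subthreshold iterations. On arrival, $\lambda=-d+O(s)$ and $\Pi\Lambda=O(s\alpha)$.*

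*Proof.* Write $M=(\delta+\hat s)\hat u$ with $\|\hat u\|=1$. By (3.6), $\hat s=s+O(1/\delta)$ and $\hat u=u+O(1/\delta)$. As long as the iterations are subthreshold,

$$Z^k=\delta\hat u,\qquad R^k=-\hat s\hat u,\qquad\Lambda^k=k\gamma\hat s\hat u.$$

Both thresholdings are then applied to $(k\gamma+1)\hat s\hat u$. For $0\le t\le\|Y\|-d/2$, we have

$$t\hat u=\frac t{\|Y\|}Y+O(s\alpha),\qquad\frac t{\|Y\|}\le1-\frac{ds}{2\sqrt p}.$$

For small $\alpha$, it follows that $\|t\hat u\|_2<1$ and $\|t\hat u\|_\infty<\hat\tau$.

The iterations are therefore subthreshold up to the first $k$ with $k\gamma\hat s\ge\|Y\|-d$. That state has $\lambda=-d+O(s)$ and $F=O(s\alpha)$, so it belongs to $\mathcal N$. □

We can now prove the main result.

**Theorem 4.4.** *Let $r_1,r_2,r_3,\gamma$ satisfy (2.3). There is a constant $C_0$, depending only on these numbers, with the following property. Whenever*

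$$C_0/n\le\tau\le1/C_0\qquad\text{and}\qquad\beta\delta\ge C_0,\tag{4.11}$$

*there is a fully observed $M\in\mathbb R^{n\times n}$ such that:*

1) *Problem (1.2) has a unique KKT point. It is strictly complementary, with $1\le\operatorname{rank}A^*\le C_0$ and $E^*=0$.*

2) *For each of the six sequential orders, the scheme (1.4) started from (4.10) satisfies*

$$\liminf_{k\to\infty}\|A^k\|\le\tfrac12\|A^*\|,\qquad\limsup_{k\to\infty}\|A^k\|\ge\tfrac32\|A^*\|,\qquad\liminf_{t\to\infty}\Big\|\frac1t\sum_{k=1}^tE^k-E^*\Big\|>0.$$

*In particular, this applies to $\tau=1/\sqrt n$ for all $n\ge C_0^2$.*

*Proof.* Fix $s$ small enough for Lemmas 4.2 and 4.3 in all six orders. This also fixes $N'$ and $\|Y\|$. Put $l=\lceil\tau_0/\tau\rceil$ and $\hat\tau=l\tau$. If $C_0$ is large, (4.11) makes $|\hat\tau-\tau_0|$ and $\alpha$ as small as required. It also gives $l(N+N')\le n$.

First consider the instance (3.6), for which $\|A^*\|=1$. Assertion 1) is Lemma 3.2. By Lemma 4.3 the orbit enters $\mathcal N$, and Lemma 4.2 then applies infinitely often. Thus $\eta^k\le1/2$ and $\eta^k>3/2$ each occur infinitely often. By (4.9) and $\xi^k\ge0$, the averages of $\xi^k$ have lower limit at least $\chi/T$. This is assertion 2).

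To obtain size $n$ and weight $\tau$, let $\mathbf 1\in\mathbb R^l$ be the vector of ones, and define

$$\iota(X)=\operatorname{diag}\big(X\otimes\mathbf 1\mathbf 1^\top/l,\ 0\big)\in\mathbb R^{n\times n}.$$

This map preserves the Frobenius norm and the nonzero singular values. It commutes with $\mathcal D_t$ and $P_{\mathbf B}$, and it satisfies $\mathcal S_{t\tau}\circ\iota=\iota\circ\mathcal S_{t\hat\tau}$. So it maps the orbit for $(M,\hat\tau)$ to the orbit for $(\iota(M),\tau)$. The proof of Lemma 3.2 applies unchanged to $\iota(Y)$. □

**Remark 4.5.** The experiments in [13] use penalties of the form $\beta=c_0|\Omega|/\|P_\Omega M\|_1$ with a constant $c_0$. This rule does not prevent divergence. It is compatible with our rescaling, and for $\beta=1$ it reads $l\|a+\delta u\|_1=c_0n^2$. The left side is continuous and unbounded in $\delta$, and it is $O(n)$ at $\delta=C_0$. For large $n$, some $\delta\ge C_0$ therefore satisfies the rule.

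ASALM does not use $Z^0$, so for this method (4.10) is the usual zero start. Its divergence does not depend on the exact symmetry of our data.

**Theorem 4.6.** *For ASALM, the absolute constant $C_0$ can be chosen so that the following also holds. For all data in a neighborhood of $M$ in $\mathbb R^{n\times n}$, and all starting points in a neighborhood of zero, the sequence (1.3) does not converge. It returns infinitely often to $(A^k,E^k)=(0,0)$, which is infeasible.*

*Proof.* Identify $\mathbb V$ with its image under $\iota$. Consider the compact set

$$\mathcal K=\{\Lambda\in\mathbb V:\ |\langle u,\Lambda-Y\rangle+d|\le\varepsilon,\ \ \|\Pi\Lambda\|\le s\}.$$

The next iterate of ASALM does not depend on the current $Z$. Taking $Z=P_{\mathbf B}(M)$, we see that every state with $A=E=0$ and $\Lambda\in\mathcal K$ belongs to $\mathcal N$.

Consider an iteration with data $M'$, with $A=E=0$ both before and after it, and with $\|M'+\Lambda\|>\delta$. Then

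$$\Lambda^+=\Big(1-\frac\delta{\|M'+\Lambda\|}\Big)(M'+\Lambda).\tag{4.12}$$

For $M'$ near $M$ and $\Lambda$ near a multiplier of a regular state, the scalar factor is at most $3\|Y\|/\delta$.

For $M'=M$, (4.12) gives $\Pi\Lambda^+=O(s\alpha)$. By Lemma 4.2, every orbit from $\mathcal K$ therefore returns to the relative interior of $\mathcal K$ within $T/s$ iterations. On the way it has $\|A^k\|>3/2$, and its last two iterations are subthreshold.

Now let $\|M'-M\|\le\varrho$. Start from $A=E=0$ and $\Lambda=\Lambda_1+\Lambda_2$, where

$$\Lambda_1\in\mathcal K,\qquad\Lambda_2\perp\mathbb V,\qquad\|\Lambda_2\|\le\varrho.\tag{4.13}$$

The three proximal maps in (1.3) are nonexpansive. For $T/s$ iterations, this orbit thus stays within $C_2\varrho$ of the unperturbed orbit from $\Lambda_1$, where $C_2$ depends only on $T/s$.

Take $\varrho$ small. By compactness of $\mathcal K$, one choice works for all $\Lambda_1$. The perturbed orbit then also passes through $\|A^k\|>3/2$ and ends with two subthreshold iterations. The $\mathbb V$-component of its final multiplier lies in $\mathcal K$. By (4.12), the orthogonal component has norm at most

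$$\frac{3\|Y\|}\delta(1+C_2)\varrho\le\varrho,$$

provided $C_0\ge3\|Y\|(1+C_2)$. This requirement does not involve $n$ or $\varrho$.

So the orbit returns to the set (4.13) infinitely often, and it does not converge. By Lemma 4.3 and continuity, it enters this set whenever the data are close enough to $M$ and the starting point is close enough to zero. Finally, $(0,0)$ is infeasible because $\|M'\|>\delta$. □

We return to the general problem. The sufficiency part of the next statement is known [6, 9, 13].

**Corollary 4.7.** *Fix a division of $m$ blocks into stages. The following are equivalent:*

1) *There are $\beta>0$, $r_i\ge1$ and $\gamma\in(0,1]$ for which (1.4) converges from every starting point, on every problem (1.1) with injective $\mathcal A_i$ and a KKT point.*

2) *There are at most two stages.*

*Proof.* Suppose there are three or more stages. Assign $A,E,Z$ to blocks in different stages, and constrain all other blocks to be zero. Theorem 4.4 then contradicts 1).

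Conversely, take $\gamma=1$, and let $\sum_i1/r_i<1$ within each stage. The updates of a stage jointly minimize the augmented Lagrangian plus the term

$$\frac\beta2\Big(\sum_ir_i\|\mathcal A_i(x_i-x_i^k)\|^2-\Big\|\sum_i\mathcal A_i(x_i-x_i^k)\Big\|^2\Big),$$

where the sums run over that stage. This term is positive definite by the Cauchy–Schwarz inequality.

For one stage, convergence is [13, Theorem 4.2]. For two stages, the scheme is two-block ADMM with positive definite proximal terms and unit dual step. That method converges whenever a KKT point exists; see [6, Appendix B] and [9]. □

## 5 Convergence When $\beta\delta$ Is Small

We now show that a lower bound on $\beta\delta$, as in (4.11), is unavoidable. The proof adapts the analysis of [2, 11] for one strongly convex block. The curvature of $\mathbf B$ takes the place of strong convexity. Missing entries are allowed.

**Theorem 5.1.** *Suppose that $\|P_\Omega M\|>\delta$ and*

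$$4\beta\delta<\|\Lambda^*\|.\tag{5.1}$$

*Then ASALM converges to a KKT point of (1.2) from every starting point with $E^0=P_\Omega E^0$. Condition (5.1) holds if $4\beta\delta<\min\{1,\tau\}$. It also holds if $4\beta\delta<\sqrt{\operatorname{rank}A^*}$ for some solution.*

*Proof.* Let $\beta=1$ and $q=\|\Lambda^*\|/\delta>4$. The three subproblems give

$$\Lambda^+\in\partial\|A^+\|_*,\qquad\Lambda^++D_1\in\tau\partial\|E^+\|_1,\qquad\Lambda^++D_1+D_2\in N_{\mathbf B}(Z^+).\tag{5.2}$$

On an unobserved entry, the last matrix vanishes, and hence $E^+=\mathcal S_\tau(E)$ there. So all $E^k$ are supported on $\Omega$.

Fix a KKT point, denote deviations from it by a tilde, and put $z=\|P_\Omega\tilde Z\|$. By Lemma 2.1, $\Lambda^*=qP_\Omega Z^*$. Since $\|P_\Omega Z^+\|\le\delta=\|P_\Omega Z^*\|$, we have

$$-\langle\Lambda^*,\tilde Z^+\rangle\ge\frac q2(z^+)^2.$$

Adding the three monotonicity inequalities from (5.2), we obtain

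$$\langle\tilde\Lambda^+,R^+\rangle+\langle D_1,R^+-\tilde A^+\rangle+\langle D_2,\tilde Z^+\rangle\ge\frac q2(z^+)^2.$$

With $\Phi=\|\tilde\Lambda\|^2+\|\tilde A\|^2$ and $S^+=R^+-D_1$, this reads

$$\Phi^+-\Phi+\|S^+\|^2+q(z^+)^2\le2\langle D_2,\tilde Z^+\rangle.\tag{5.3}$$

For $k\ge1$, the first inclusion in (5.2) at two consecutive iterates gives $\langle D_1,R^+\rangle\le0$. Hence

$$\|S^+\|^2\ge\|R^+\|^2+\|D_1\|^2.\tag{5.4}$$

Choose $\vartheta\in(2/q,1/2)$. We have $D_2=P_\Omega(S^+-R-D_3)$, and $\|R\|\le\|S\|$ for $k\ge2$. Young's inequality gives

$$2\langle D_2,\tilde Z^+\rangle\le\vartheta\|S^+\|^2+\vartheta\|S\|^2+\frac2\vartheta(z^+)^2+z^2-(z^+)^2.$$

Insert this in (5.3), and put $\Psi=\Phi+z^2+\vartheta\|S\|^2$. Then

$$\Psi^++(1-2\vartheta)\|S^+\|^2+\Big(q-\frac2\vartheta\Big)(z^+)^2\le\Psi.$$

Therefore $S^k\to0$ and $z^k\to0$. By (5.4) and the formula for $D_2$, also $R^k,D_1^k,D_2^k\to0$. The sequences $A^k$ and $\Lambda^k$ are bounded. So are

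$$E^k=P_\Omega(M+R^k-A^k)-P_\Omega Z^k,\qquad Z^k=M+R^k-A^k-E^k.\tag{5.5}$$

By (5.2), every cluster point is a KKT point. Its multiplier is $\Lambda^*$ by Lemma 2.1, so we may take it as the reference point. Then $\Psi^k$ is eventually nonincreasing and has a subsequence tending to zero. Together with (5.5), this proves convergence. The last two assertions follow from Lemma 2.1. □

**Remark 5.2.** Theorem 4.4 gives divergent instances with $\beta\delta=C_0\le C_0\|\Lambda^*\|$. Thus (5.1) is sharp up to a constant factor.

## 6 Conclusions

The convergence of ASALM on (1.2) depends on the product of the penalty and the noise radius. From the zero start, the method converges when this product is below a quarter of the norm of the optimal multiplier. When the product exceeds an absolute constant, the method can oscillate forever on an open set of data, for every sufficiently large matrix size and the standard weight. The other sequential orders fail as well, even with fixed proximal terms and reduced dual steps.

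Our counterexamples are worst-case instances in which the noise is large compared with the low-rank part. They do not show that divergence is typical. The constant $C_0$ comes from a compactness argument and is not explicit, and the best constant in (5.1) remains unknown.
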